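\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\q}{\mathfrak q}
\newcommand{\ISA}{\sqsubseteq}
\newcommand{\ms}[1]{\mathsf{#1}}
\newcommand{\Ind}{\ms{Ind}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\ALCHOI}{\mathcal{ALCHOI}}
\newcommand{\Exp}{\textup{\textsc{ExpTime}}}
\newcommand{\NExp}{\textup{\textsc{NExpTime}}}
\newcommand{\NSub}{\textup{\textsc{NSubExp}}}
\newcommand{\NTime}{\textup{\textsc{NTime}}}

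\title{Polynomial Rewritings from $\ALCHOI$ with Closed Predicates\\
to Datalog with Negation for Queries of Bounded Gate Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Closed predicates let an ontology-mediated query (OMQ) treat part of the data as complete. Ahmetaj, Ortiz and \v{S}imkus proved that OMQs with an $\ALCHOI$ ontology, closed predicates and a \emph{c-acyclic} conjunctive query can be translated in polynomial time into Datalog with stable negation. We determine how far the restriction on the query graph can be relaxed. We introduce a graph parameter, \emph{gate width}, and translate every such OMQ $Q$ with a union of conjunctive queries of gate width $k$ in time $|Q|^{O(k^2)}$. All c-acyclic queries have gate width one, as do many cyclic queries, including queries of unbounded treewidth. Conversely, unless $\Exp$ is contained in nondeterministic subexponential time, no class of query graphs of unbounded gate width admits a polynomial time translation. The translation rests on a bound on the size of countermodels, which holds, without any assumption, exactly for the classes of bounded gate width. If there are no closed predicates, we also obtain positive disjunctive programs with inequality.
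\end{abstract}

\section{Introduction}

An \emph{ontology-mediated query} (OMQ) combines a database query with background knowledge, usually a TBox in a Description Logic (DL). Its certain answers are those that hold in every model of the data and the TBox. When some relations are known to be complete, they can be declared \emph{closed}, and models may then not extend them.

For example, let $\ms{Course}$ be closed, and take the axiom and the query
\begin{gather*}
\ms{Student}\ISA\exists\ms{attends}.\ms{Course}\sqcap\exists\ms{mentor}.\ms{Student},\\
\q_n(x_0)=\exists\vec x\vec z.\bigwedge_{i=1}^n \ms{mentor}(x_{i-1},x_i)\wedge\ms{attends}(x_{i-1},z_i)\wedge\ms{attends}(x_i,z_i)\wedge\ms{Course}(z_i).
\end{gather*}
The query asks for a chain of people, each sharing a course with their mentor. Over the data $\{\ms{Student}(a),\ms{Course}(c_1)\}$ the individual $a$ is a certain answer, although no mentor is named. The answer is lost when $\ms{Course}(c_2)$ is added.

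Ahmetaj, Ortiz and \v{S}imkus~\cite{AOS20} showed that non-monotonic OMQs of this kind, with TBoxes in $\ALCHOI$, can be rewritten in polynomial time into Datalog with negation under the stable model semantics, provided that the conjunctive query (CQ) is \emph{c-acyclic}. This condition allows cycles only among variables that are guaranteed to denote named individuals, so it excludes even $\q_1$. They also observed that, under standard complexity assumptions, a polynomial translation cannot cover all CQs, and they left open an exponential translation for that case.

We locate the boundary between these two results. It is given by a parameter that we call \emph{gate width}. Roughly, a query has gate width at most $k$ if, for every induced path of $k+2$ variables that may denote unnamed objects, the two ends can be separated by deleting at most $k$ variables lying on or next to the interior of the path. The \emph{shape} of an OMQ is the graph of its quantified variables, with those that may denote unnamed objects marked. There are two main contributions, both for $\ALCHOI$ with closed predicates and unions of CQs (UCQs).

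\begin{itemize}
\item Every OMQ $Q$ of gate width $k$ can be rewritten into Datalog with stable negation in time $|Q|^{O(k^2)}$ (Theorem~\ref{thm:main}). The case $k=1$ already contains the main theorem of~\cite{AOS20}, all the queries $\q_n$, and all cliques. Every UCQ gets a rewriting of single exponential size.
\item Assume $\Exp\not\subseteq\NSub$, where $\NSub=\bigcap_{\delta>0}\NTime(2^{n^\delta})$. Then for \emph{each individual shape} of gate width $k\geq 6$, rewriting takes time $|Q|^{\Omega(k)}$ (Theorem~\ref{thm:lower}). Under this assumption, an arbitrary class of shapes admits polynomial time rewritings if and only if its gate width is bounded (Theorem~\ref{thm:dich}).
\end{itemize}

The constructions have some further consequences.

\begin{itemize}
\item Unconditionally, bounded gate width characterizes the classes of shapes that have countermodels of size $\nu^{\mathrm{poly}(|Q|)}$, where $\nu\geq2$ is the number of individuals.
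\item Without closed predicates, the same time suffices to compute a positive disjunctive program. It uses inequality only if the TBox has nominals.
\item For every fixed bound on the gate width, query answering is co$\NExp$-complete. The c-acyclic case is in $\Exp$~\cite{AOS20}, so our queries cannot be reduced to it in polynomial time unless $\Exp=\NExp$.
\end{itemize}

\subsection{Related Work}

\paragraph{Rewritings with closed predicates}
The translation of~\cite{AOS20} has been followed by translations for richer ontology languages. Gogacz et al.~\cite{GLOS20} gave a polynomial one for $\mathcal{ALCHOIF}$, and Lukumbuzya, Ortiz and \v{S}imkus~\cite{LOS24} gave one for $\mathcal{ALCHOIQ}$. Both cover atomic queries and first-order queries whose quantifiers are guarded by closed predicates, so query variables range over named individuals. These results are incomparable with ours: we do not treat number restrictions, and they do not treat cycles through unnamed objects. We know of no earlier polynomial rewriting for an expressive DL with closed predicates that allows such cycles. The data complexity of OMQs with closed predicates is studied in~\cite{LSW19}, and their combined complexity in~\cite{NOS16}. For the lightweight language OWL~2~QL, Bienvenu et al.~\cite{BKKPZ18} relate the size of first-order and non-recursive rewritings to the shape of the query.

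\paragraph{Techniques}
Folding an infinite countermodel according to coloured neighbourhoods is a known method in finite query entailment; see Gogacz, Ib\'a\~nez-Garc\'{\i}a and Murlak~\cite{GIM18}. There the radius of the neighbourhoods grows with the query, which is too expensive for us. We make it depend on the gate width only. Our query decomposition uses breadth-first layerings, as in~\cite{CD00,BS23}, and the standard uncrossing of separators. The lower bound stores configurations at the leaves of trees, following Lutz~\cite{Lutz08}, and compares addresses through nominals, following Ngo, Ortiz and \v{S}imkus~\cite{NOS16}. The additional step is to carry this out inside an arbitrary fixed graph of large gate width.

\subsection{Organization}
Sections~\ref{sec:prelim} and~\ref{sec:omq} define OMQs and gate width. Section~\ref{sec:decomp} decomposes queries of small gate width, and Section~\ref{sec:small} uses the decomposition to build small countermodels. The rewritings are in Section~\ref{sec:rew} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conc} lists open problems.

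\section{DL Preliminaries}\label{sec:prelim}

We work in the setting of~\cite{AOS20}. A \emph{role} is a role name $p$ or its inverse $p^-$. The concepts of $\ALCHOI$ are built from the \emph{basic concepts} (concept names, $\top$, $\bot$, and nominals $\{a\}$) using $\neg$, $\sqcap$, $\sqcup$, $\exists r.C$ and $\forall r.C$, with the usual semantics. The fragment without inverses is $\mathcal{ALCHO}$. A \emph{TBox} is a finite set of concept and role inclusions. An \emph{ABox} is a finite non-empty set of assertions $A(a)$ and $p(a,b)$.

A \emph{knowledge base} is a triple $\K=(\T,\Sigma,\A)$, where $\Sigma$ is a set of concept and role names, the \emph{closed predicates}. We write $\Ind$ for the set of individuals in $\K$. A \emph{model} of $\K$ interprets each $a\in\Ind$ as itself, satisfies $\T$ and $\A$, and gives each closed predicate exactly the extension listed in $\A$. Its elements outside $\Ind$ are \emph{anonymous}.

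By introducing fresh concept names, a TBox can be put in polynomial time into the following \emph{normal form}, without changing its role inclusions or the answers to queries~\cite{AOS20}. The $B_i$ are basic concepts, and $A,A'$ are concept names.
\begin{gather*}
\textbf{(N1)}\ B_1\sqcap\dots\sqcap B_i\ISA B_{i+1}\sqcup\dots\sqcup B_j\\
\textbf{(N2)}\ A\ISA\exists r.A'\qquad
\textbf{(N3)}\ A\ISA\forall r.A'\qquad
\textbf{(N4)}\ r\ISA r'
\end{gather*}
We assume normal form in all upper bounds.

\section{Ontology-Mediated Queries}\label{sec:omq}

A \emph{CQ} is a conjunction of atoms $A(x)$ and $p(x,y)$ in which some variables are existentially quantified. The others are \emph{answer variables}. A \emph{UCQ} is a disjunction of CQs with the same answer variables and pairwise disjoint sets of quantified variables. An \emph{OMQ} is a triple $Q=(\T,\Sigma,\q)$ with $\T$ an $\ALCHOI$ TBox and $\q$ a UCQ. Its size is $|Q|$.

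The inputs of $Q$ are the ABoxes $\A$ over the concept and role names in $Q$, and candidate answers are tuples $\vec a$ over $\Ind$. A \emph{countermodel} for $\vec a$ is a model of $(\T,\Sigma,\A)$ in which $\q(\vec a)$ is false. If there is none, $\vec a$ is a \emph{certain answer}. A \emph{match} of a CQ is an assignment that satisfies all its atoms.

Following~\cite{AOS20}, a \emph{c-variable} is an answer variable, a variable in an atom $A(x)$ with $A\in\Sigma$, or a variable in an atom $p(x,y)$ such that the role inclusions make $p$ a subrole of a closed role or of its inverse. In a model, matches send c-variables into $\Ind$. We call all other variables \emph{open}. A CQ is \emph{c-acyclic} if, after the role atoms between c-variables are dropped, it is a disjoint union of trees with one c-variable each.

For a set $X$ of vertices of a graph, $N(X)$ is the set of vertices outside $X$ with a neighbour in $X$, and $N[X]=X\cup N(X)$.

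\begin{definition}[Shapes and gate width]
A \emph{shape} is a pair $(G,O)$ of a finite undirected graph and a set of its vertices. In the shape of an OMQ, the vertices are the quantified variables, two distinct variables are adjacent if they share an atom, and $O$ is the set of open variables.

A \emph{$k$-segment} is an induced path $p_0p_1\cdots p_{k+1}$ of $G$ with all vertices in $O$. A \emph{gate} for it is a set
\[ S\subseteq N[\{p_1,\dots,p_k\}]\setminus\{p_0,p_{k+1}\} \]
such that $p_0$ and $p_{k+1}$ lie in different components of $G-S$. The \emph{gate width} of a shape, and of any OMQ of that shape, is the least $k\geq1$ such that every $k$-segment has a gate with at most $k$ vertices.
\end{definition}

The gate width is at most $\max(1,|O|)$. Since segments are induced paths, we also have:
\begin{equation}\label{eq:prefix}
\text{a gate for an initial subsegment is a gate for the whole segment.}
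\end{equation}
Hence the defining condition persists when $k$ grows. The gate width $k$ of $Q$ can be found by exhaustive search in time $|Q|^{O(k)}$.

\begin{example}\label{ex:width}
(a) A c-acyclic query has gate width $1$. A segment $p_0p_1p_2$ lies in one of its trees. After deleting $p_1$ from that tree, the component of $p_0$ or that of $p_2$ has no c-variable, so no dropped atom touches it. Thus $\{p_1\}$ is a gate. Clearly $\{p_1\}$ is also a gate in the queries $\q_n$.

(b) A shape without $k$-segments has gate width at most $k$. Thus cliques have gate width $1$, and complete bipartite graphs have gate width at most $2$.

(c) A chordal graph whose cliques have at most $k$ vertices has gate width at most $k$. Indeed, for a segment $p_0p_1p_2$, a minimal separator of $p_0$ and $p_2$ is a clique that contains $p_1$.

(d) A cycle of $\ell\geq 3$ open variables has gate width $\ell-2$. A path of $\ell\geq2$ open variables, together with $j$ c-variables adjacent to all of them, has gate width $\min(j+1,\ell-1)$. By (b) and (d), gate width and treewidth are incomparable.
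\end{example}

\section{Decomposing Queries}\label{sec:decomp}

This section concerns graphs only. The set $Y$ below will later consist of the variables that a match sends to anonymous elements.

Given a graph, a set $Y$ of vertices and $y\in Y$, let $\Ball_i(y)$ be the set of vertices reachable from $y$ by a path of length at most $i$ whose vertices, except possibly the last, are in $Y$. If $y'\in\Ball_i(y)\cap Y$, then $y\in\Ball_i(y')$ and $\Ball_j(y')\subseteq\Ball_{i+j}(y)$. The \emph{adhesion sets} of a tree decomposition are the intersections of adjacent bags.

\begin{proposition}\label{prop:decomp}
Let $(G,Y)$ have gate width at most $k$, and let $R=3k+5$. Then $G$ has a tree decomposition such that
\begin{enumerate}
\item[(D1)] every bag that meets $Y$ is contained in $\Ball_R(y)$ for some $y\in Y$, and
\item[(D2)] every adhesion set that meets $Y$ has at most $k$ vertices.
\end{enumerate}
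\end{proposition}

\subsection{The Connected Case}

Let $V$ be the vertex set of $G$. In this subsection, $G[Y]$ is non-empty and connected, and $N[Y]=V$. Fix $y_0\in Y$. The \emph{depth} $d(v)$ is the least $i$ with $v\in\Ball_i(y_0)$, and a \emph{geodesic} to $v$ is a path of length $d(v)$ witnessing this. Put
\[ V_j=\{v\in V\mid d(v)\geq j\},\qquad X_j=\{y\in Y\mid d(y)\leq j\}. \]
A neighbour of $y\in Y$ has depth at most $d(y)+1$. Hence geodesics are induced paths, each $X_j$ is connected, and $N[X_j]=V\setminus V_{j+2}$.

We first show that the boundary of a component of $G[V_j]$ lies in a small ball.

\begin{lemma}\label{lem:local}
Let $j\geq2$, let $K$ be a component of $G[V_j]$, and let $y\in N(K)\cap Y$. Then $N(K)\subseteq\Ball_{k+1}(y)$.
\end{lemma}
\begin{proof}
Put $X=X_{j-2}$. Then $K\cap N[X]=\emptyset$ and $N(K)\subseteq N(X)$. For $z\in N(K)\setminus\{y\}$, take a shortest path $y\,x_1\cdots x_\ell\,z$ in $G[X\cup\{y,z\}]$. It is induced. Suppose $\ell>k$. Then $y\,x_1\cdots x_{k+1}$ is a $k$-segment and has a gate $S$. As $S\subseteq N[X]$, the gate misses $K$. As the path is induced, it also misses $x_{k+2},\dots,x_\ell,z$. So $x_{k+1}$ is joined to $y$ in $G-S$ through $z$ and $K$, a contradiction. Hence $\ell\leq k$.
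\end{proof}

This boundary may still have many vertices. We can make boundaries small by moving them a bounded distance towards $y_0$.

\begin{lemma}\label{lem:uncross}
For every $j\geq k+3$ there is a set $W$ with $V_j\subseteq W\subseteq V_{j-k-1}$ such that $|N(K)|\leq k$ for each component $K$ of $G[W]$.
\end{lemma}
\begin{proof}
Call $A\subseteq V_{j-k-1}$ \emph{good} if $|N(A)|\leq k$ and $N(A)\cap V_j=\emptyset$.

Every $v\in V_j$ lies in a good set. To see this, take a geodesic to $v$. Its vertices of depths $j-k-2,\dots,j-1$ form a $k$-segment $p_0\cdots p_{k+1}$. Let $S$ be a gate of size at most $k$, and let $A$ be the component of $p_{k+1}$ in $G-S$, so that $N(A)\subseteq S$. Since $S\subseteq N[X_{j-2}]$, we have $S\cap V_j=\emptyset$, and therefore $v\in A$. The vertices $p_1,\dots,p_k$ lie outside $N[X_{j-k-3}]$, so $S$ misses $X_{j-k-3}$. That set is connected and contains a neighbour of $p_0$. Hence every vertex of $N[X_{j-k-3}]=V\setminus V_{j-k-1}$ is in $S$ or in the component of $p_0$. This gives $A\subseteq V_{j-k-1}$.

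Among the families of good sets that cover $V_j$, choose one with the least sum of cardinalities. We claim that distinct members $A,B$ are disjoint and not joined by an edge. Otherwise $A'=A\setminus N[B]$ and $B'=B\setminus N[A]$ are proper subsets of $A$ and $B$. A vertex in $N(A')$ is not in $B$, and it is either in $N(A)$ or in $A\cap N[B]$. The same holds with the two sets exchanged, so
\[ N(A')\subseteq (N(A)\setminus B)\cup(N(B)\cap A),\qquad
   N(B')\subseteq (N(B)\setminus A)\cup(N(A)\cap B). \]
Thus $|N(A')|+|N(B')|\leq|N(A)|+|N(B)|\leq2k$, and neither boundary meets $V_j$. One of the two sets, say $A'$, is therefore good. As $N(B)$ misses $V_j$, we have $A\cap V_j\subseteq A'\cup B$. Replacing $A$ by $A'$ contradicts the choice of the family.

Let $W$ be the union of the family. By the claim, each component $K$ of $G[W]$ is a component of $G[A]$ for a member $A$, and so $N(K)\subseteq N(A)$.
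\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decomp} in the connected case]
Let $L=k+3$ and $U_0=V$. For $i\geq1$ let $U_i$ be the set given by Lemma~\ref{lem:uncross} for $j=iL$. Then
\[ V_{iL}\subseteq U_i\subseteq V_{(i-1)L+2}\subseteq U_{i-1}, \]
and $U_i$ is empty for large $i$. The nodes of the decomposition are the pairs $(i,K)$ with $K$ a component of $G[U_i]$. For $i\geq1$, the parent of $(i,K)$ is the node $(i-1,K')$ with $K\subseteq K'$. The bag of $(i,K)$ is $N[K]\setminus U_{i+1}$.

Let $v\in U_i\setminus U_{i+1}$ lie in the component $K$ of $G[U_i]$. Among the nodes on levels up to $i$, exactly $(i,K)$ has $v$ in its bag. If $v$ is in a bag on a later level, it is also in the parent's bag. So the nodes containing $v$ form a subtree. The bag of $(i,K)$ contains all neighbours of $v$ outside $U_{i+1}$, so every edge is in a bag. The adhesion set between $(i,K)$ and its parent is contained in $N[K]\setminus U_i=N(K)$, which gives (D2).

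The root bag is contained in $\Ball_{L-1}(y_0)$. For a node $(i,K)$ with $i\geq1$, put $j=(i-1)L+2$ and let $K_0\supseteq K$ be a component of $G[V_j]$. On a geodesic to any $v\in K_0$, the vertex of depth $j-1$ belongs to $N(K_0)\cap Y$. In particular we can fix some $y\in N(K_0)\cap Y$, and $N(K_0)\subseteq\Ball_{k+1}(y)$ by Lemma~\ref{lem:local}. A vertex of the bag that is not in $N(K_0)$ is in $K_0$ and has depth at most $(i+1)L-1$. Its geodesic therefore reaches it from $N(K_0)\cap Y$ in at most $2L-2$ steps. Since $k+1+2L-2=R$, we obtain (D1).
\end{proof}

\subsection{The General Case}

\begin{proof}[Proof of Proposition~\ref{prop:decomp}]
We use induction on $|V|$. If $Y=\emptyset$, one bag suffices. Otherwise let $C$ be a component of $G[Y]$, so that $N(C)\cap Y=\emptyset$. If $N[C]=V$, we are in the connected case.

If not, let $D$ be a component of $G-N[C]$ and put $Z=N(D)\subseteq N(C)$. Obtain $G_1$ from $G[D\cup Z]$, and $G_2$ from $G-D$, by turning $Z$ into a clique. Both have fewer vertices than $G$. Let $Y_i$ be the part of $Y$ in $G_i$.

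A vertex of $Y_i$ has the same neighbours in $G_i$ as in $G$. So balls of $(G_i,Y_i)$ are balls of $(G,Y)$, segments of $(G_i,Y_i)$ are segments of $(G,Y)$, and a gate in $G$ for such a segment lies inside $G_i$. It is still a gate in $G_i$: each new edge can be replaced by a path through $C$ (for $i=1$) or through $D$ (for $i=2$), whose inner vertices are outside $G_i$ and thus outside the gate. Hence $(G_i,Y_i)$ has gate width at most $k$.

By induction both graphs have suitable decompositions. Each has a bag containing the clique $Z$, and we join these two bags. The new adhesion set is $Z$, which misses $Y$.
\end{proof}

\section{Small Countermodels}\label{sec:small}

Fix an OMQ $Q=(\T,\Sigma,\q)$ of size $s\geq 2$ and gate width $k$, an ABox $\A$, and a tuple $\vec a$. Let $\K=(\T,\Sigma,\A)$, $\nu=\max(2,|\Ind|)$ and $R=3k+5$.

\begin{theorem}\label{thm:small}
There is an absolute constant $c$ such that, if $\vec a$ has a countermodel, then it has one with at most $\nu^{m}$ elements, where $m=s^{ck^2}$.
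\end{theorem}

We substitute $\vec a$ for the answer variables, so that the remaining variables are the vertices of the shape $(G,O)$ of $Q$. Only the names occurring in $Q$ are interpreted. In an interpretation, two elements are \emph{neighbours} if some role connects them, and balls are taken relative to the set of anonymous elements.

\subsection{Bounding the Degree}

\begin{lemma}\label{lem:unravel}
If there is a countermodel, there is a countable one in which every anonymous element has at most $s$ neighbours.
\end{lemma}
\begin{proof}
We unravel a countermodel $\I_0$ into $\I$, together with a map $\pi$ from $\I$ to $\I_0$. Start with $\Ind$, on which $\pi$ is the identity. For each element $w$ and each $\alpha=A\ISA\exists r.A'$ in $\T$ with $\pi(w)\in A^{\I_0}$, choose $e\in A'^{\I_0}$ with $(\pi(w),e)\in r^{\I_0}$. If $e\in\Ind$, declare $e$ a \emph{successor} of $w$. Otherwise create a new successor $w\alpha$ with $\pi(w\alpha)=e$.

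Put $w\in A^\I$ iff $\pi(w)\in A^{\I_0}$. Put $(w,w')\in p^\I$ iff $(\pi(w),\pi(w'))\in p^{\I_0}$ and either both elements are individuals or one is a successor of the other.

The map $\pi$ preserves roles, and it preserves and reflects basic concepts. So (N1) and (N3) hold in $\I$, and $\q(\vec a)$ is false. The axioms (N2) and (N4) hold by construction. Nothing has changed on $\Ind$, and $\pi$ sends anonymous elements to anonymous elements, so $\A$ and $\Sigma$ are respected. The neighbours of an anonymous element are among its successors and the element that created it.
\end{proof}

Fix such a countermodel $\I$. For anonymous $e$ we have $|\Ball_i(e)|\leq(s+1)^i$. Colour the anonymous elements greedily with $(s+1)^{4R}$ colours, so that distinct $e,f$ with $f\in\Ball_{4R}(e)$ have different colours. Give each individual a colour of its own. The resulting colouring $\chi$ satisfies:
\begin{equation}\label{eq:colour}
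\chi\text{ is injective on }\Ball_{2R}(e)\text{ for every anonymous }e.
\end{equation}

\subsection{Types and the Quotient}

Let $K$ be a set of variables. A map $g\colon N(K)\to\Delta^\I$ \emph{extends over $K$} if it has an extension to $N[K]$ that satisfies in $\I$ every atom with a variable in $K$. A \emph{piece} is a non-empty connected set $K$ with $|N(K)|\leq k$. A piece is a component of $G-N(K)$, so there are at most $(s+1)^{k+1}$ pieces.

\begin{definition}
The \emph{label} $\lambda(e)$ of an anonymous element $e$ consists of
\begin{enumerate}
\item[(L1)] its colour and the concept names it satisfies,
\item[(L2)] the pairs $(r,a)$ with $r$ a role, $a\in\Ind$ and $(e,a)\in r^\I$, and
\item[(L3)] the pairs $(K,\chi\circ g)$ where $K$ is a piece and $g\colon N(K)\to\Ball_{2R}(e)$ extends over $K$.
\end{enumerate}
Its \emph{types} are $\tp_0(e)=\lambda(e)$ and
\[ \tp_{i+1}(e)=\bigl(\tp_i(e),\ \{(r,\tp_i(f))\mid r\text{ a role},\ f\text{ anonymous},\ (e,f)\in r^\I\}\bigr). \]
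\end{definition}

Call two anonymous elements equivalent if they have the same $\tp_{R+1}$. Write $[e]$ for the class of $e$, and put $[a]=a$ for $a\in\Ind$. The interpretation $\J$ consists of all $[e]$, with
\[ A^\J=\{[e]\mid e\in A^\I\},\qquad p^\J=\{([e],[f])\mid(e,f)\in p^\I\}. \]

\begin{lemma}\label{lem:quot}
$\J$ is a model of $\K$ with at most $\nu^{s^{O(k^2)}}$ elements.
\end{lemma}
\begin{proof}
The elements $e$ and $[e]$ satisfy the same basic concepts, and the edges of $\J$ are exactly the images of the edges of $\I$. So (N1)--(N4) carry over. Individuals are not merged with anything, so $\A$ and $\Sigma$ are respected.

A label has at most $(s+1)^{k+1}(s+1)^{2Rk}$ entries of kind (L3) and $O(s^2)$ other entries. Each entry takes $s^{O(1)}\log\nu$ bits. A value of $\tp_{i+1}$ is a list of at most $1+2s^2$ values of $\tp_i$, with roles attached. Hence $\tp_{R+1}(e)$ can be written with $s^{O(k^2)}\log\nu$ bits, which bounds the number of classes.
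\end{proof}

\subsection{Correctness of the Quotient}

Suppose that a disjunct of $\q(\vec a)$ has a match $h$ in $\J$. We will find a match in $\I$. Restrict $G$ to the variables of this disjunct, and let $Y$ be the set of those that $h$ sends to anonymous elements. Since $\J$ is a model, $Y\subseteq O$. So $(G,Y)$ has gate width at most $k$.

A \emph{lift} on a set $X$ of variables is a map $g\colon X\to\Delta^\I$ with three properties. It satisfies every atom whose variables are all in $X$. It agrees with $h$ on $X\setminus Y$. Finally, it sends each $x\in X\cap Y$ to an anonymous element with the same label as the members of $h(x)$.

\begin{lemma}\label{lem:lift}
For every $y\in Y$ there is a lift $g$ on $\Ball_R(y)$ whose image is contained in $\Ball_R(g(y))$.
\end{lemma}
\begin{proof}
Choose $e\in h(y)$, and set $g(y)=e$ and $g(x)=h(x)$ for $x\notin Y$. For $x\in Y$ at distance $i\leq R$ from $y$ in $G[Y]$, we choose an anonymous $g(x)\in\Ball_i(e)$ with the same $\tp_{R+1-i}$ as the members of $h(x)$.

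This is done by induction on $i$. For $i>0$, let $x'\in Y$ be a neighbour of $x$ at distance $i-1$. Some role $r$ leads from a member $f'$ of $h(x')$ to a member $f$ of $h(x)$. The elements $g(x')$ and $f'$ have the same $\tp_{R+2-i}$. So $g(x')$ has an anonymous $r$-neighbour with the same $\tp_{R+1-i}$ as $f$, and we take it as $g(x)$.

Atoms without variables in $Y$ hold because $\I$ and $\J$ agree on $\Ind$. Concept atoms on $Y$, and role atoms with exactly one argument in $Y$, hold by (L1) and (L2). Consider an atom $p(x,x')$ with $x,x'\in Y\cap\Ball_R(y)$, possibly equal. There are $f\in h(x)$ and $f'\in h(x')$ with $(f,f')\in p^\I$. Since $\tp_1(g(x))=\tp_1(f)$, there is $f''$ with $(g(x),f'')\in p^\I$ and $\lambda(f'')=\lambda(f')=\lambda(g(x'))$. Both $f''$ and $g(x')$ lie in $\Ball_{R+1}(e)$, and they have the same colour. By~\eqref{eq:colour} they are equal, so the atom holds.

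Finally, a variable $z\in\Ball_R(y)\setminus Y$ shares an atom with some $x\in Y\cap\Ball_{R-1}(y)$. That atom holds, so $g(z)\in\Ball_R(e)$.
\end{proof}

Lifts on overlapping balls need not agree. The entries (L3) let us pass from one to the next.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Take the decomposition of $(G,Y)$ from Proposition~\ref{prop:decomp} and choose a root. For each node $t$ choose a lift $g_t$ on its bag $\beta_t$. If $\beta_t$ misses $Y$, use the restriction of $h$. Otherwise use (D1) and restrict a lift from Lemma~\ref{lem:lift}. Then
\begin{equation}\label{eq:near}
g_t(\beta_t)\subseteq\Ball_{2R}(g_t(y))\quad\text{for all }y\in\beta_t\cap Y.
\end{equation}
Let $F_t$ be the union of the bags at or below $t$. We show, from the leaves upwards, that $g_t$ extends to a map on $F_t$ that satisfies in $\I$ all atoms with their variables in $F_t$.

Let $u$ be a child of $t$, let $S=\beta_t\cap\beta_u$, and let $K$ be a component of $G[F_u\setminus S]$. Then $N(K)\subseteq S$, and by induction $g_u|_{N(K)}$ extends over $K$. We claim that $g_t|_{N(K)}$ does too.

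If $S$ misses $Y$, the two maps are equal. Otherwise pick $y\in S\cap Y$. By (D2), $K$ is a piece. By~\eqref{eq:near}, the pair $(K,\chi\circ g_u|_{N(K)})$ occurs in $\lambda(g_u(y))$, and this label equals $\lambda(g_t(y))$. So some $g\colon N(K)\to\Ball_{2R}(g_t(y))$ extends over $K$ and satisfies
\[ \chi\circ g=\chi\circ g_u|_{N(K)}=\chi\circ g_t|_{N(K)}. \]
The second equality holds because all lifts give a variable the same colour. Now~\eqref{eq:colour} and~\eqref{eq:near} imply $g=g_t|_{N(K)}$, which proves the claim.

The sets $K$, over all children $u$, partition $F_t\setminus\beta_t$, and no atom meets two of them. Their extensions therefore combine into the required extension of $g_t$.

At the root we obtain a match in $\I$, which is impossible. Hence $\J$ is a countermodel, and Lemma~\ref{lem:quot} bounds its size.
\end{proof}

\section{Rewriting into Datalog with Negation}\label{sec:rew}

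We use the target languages of~\cite{AOS20}. A \emph{program} is a finite set of safe, function-free rules, which may contain constants and negated body atoms. Rules with an empty head are constraints. Programs are non-disjunctive unless stated otherwise, and they have the stable model semantics~\cite{GL88}. A program $\Pi$ with a predicate $\ms{ans}$ is a \emph{rewriting} of $Q$ if, for every input $\A$ and every tuple $\vec a$ over $\Ind$, the tuple is a certain answer exactly when $\ms{ans}(\vec a)$ belongs to all stable models of $\Pi\cup\A$.

\subsection{Rewriting OMQs}

\begin{theorem}\label{thm:main}
Given an OMQ $Q=(\T,\Sigma,\q)$ of gate width $k$, where $\T$ is an $\ALCHOI$ TBox and $\q$ is a UCQ, one can compute in time $|Q|^{O(k^2)}$ a rewriting of $Q$ into Datalog with stable negation.
\end{theorem}

The program follows the usual guess-and-check pattern. It guesses a model whose elements are $m$-tuples of constants, with $m$ as in Theorem~\ref{thm:small}. Below, $\vec x$ and $\vec y$ are $m$-tuples of variables, and $\code{x}$ is the $m$-tuple $(x,\dots,x)$. All auxiliary predicates are fresh.

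\paragraph{(I) Collecting the constants}
For all nominals $\{o\}$, concept names $A$ and role names $p$ in $Q$:
\begin{gather*}
\ms{ind}(o)\gets\qquad \ms{ind}(x)\gets A(x)\qquad \ms{ind}(x)\gets p(x,y)\qquad \ms{ind}(y)\gets p(x,y)\\
\ms{con}(0)\gets\qquad\ms{con}(1)\gets\qquad\ms{con}(x)\gets\ms{ind}(x)
\end{gather*}

\paragraph{(II) Guessing an interpretation}
Let $\{H(\vec z)\}\gets\varphi$ abbreviate the two rules $H(\vec z)\gets\varphi,\naf\overline H(\vec z)$ and $\overline H(\vec z)\gets\varphi,\naf H(\vec z)$. We add
\begin{gather*}
\{\ms{Dom}(\vec x)\}\gets\ms{con}(x_1),\dots,\ms{con}(x_m)\qquad\qquad \gets\ms{ind}(x),\naf\ms{Dom}(\code x)\\
\{\hat A(\vec x)\}\gets\ms{Dom}(\vec x)\qquad\qquad
\{\hat p(\vec x,\vec y)\}\gets\ms{Dom}(\vec x),\ms{Dom}(\vec y)
\end{gather*}
For a nominal $B=\{o\}$ we add the fact $\hat B(\code o)$. We read $\hat\top$ as $\ms{Dom}$, and $\hat\bot$ is a predicate without rules. If $r=p^-$, then $\hat r(\vec x,\vec y)$ means $\hat p(\vec y,\vec x)$.

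\paragraph{(III) Checking the data}
For each concept name $A$ we add the following rules, the last one only if $A\in\Sigma$:
\[ A^{\ms{in}}(\code x)\gets A(x)\qquad\quad \gets A^{\ms{in}}(\vec x),\naf\hat A(\vec x)\qquad\quad \gets\hat A(\vec x),\naf A^{\ms{in}}(\vec x) \]
Role names are treated in the same way, starting from $p^{\ms{in}}(\code x,\code y)\gets p(x,y)$.

\paragraph{(IV) Checking the TBox}
For each axiom $\alpha$, according to its form:
\begin{align*}
\text{(N1)}\quad&\gets\ms{Dom}(\vec x),\hat B_1(\vec x),\dots,\hat B_i(\vec x),\naf\hat B_{i+1}(\vec x),\dots,\naf\hat B_j(\vec x)\\
\text{(N2)}\quad&\ms{Sat}_\alpha(\vec x)\gets\hat r(\vec x,\vec y),\hat A'(\vec y)\qquad\qquad\gets\hat A(\vec x),\naf\ms{Sat}_\alpha(\vec x)\\
\text{(N3)}\quad&\gets\hat A(\vec x),\hat r(\vec x,\vec y),\naf\hat A'(\vec y)\\
\text{(N4)}\quad&\gets\hat r(\vec x,\vec y),\naf\hat r'(\vec x,\vec y)
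\end{align*}

\paragraph{(V) Evaluating the query}
For each disjunct $\varphi$ with answer variables $z_1,\dots,z_n$:
\[ \ms{ans}(z_1,\dots,z_n)\gets\ms{ind}(z_1),\dots,\ms{ind}(z_n),\hat\varphi \]
Here $\hat\varphi$ arises from the atoms of $\varphi$ by putting hats on the predicates, replacing each $z_i$ by $\code{z_i}$, and replacing each quantified variable by its own $m$-tuple of variables.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The program can be written down in time polynomial in $|Q|$ and $m$. Apart from the guesses in (II), it is stratified. Its stable models over $\A$ thus correspond to the choices of $\ms{Dom}$, $\hat A$ and $\hat p$ that violate no constraint. When $\code a$ is identified with $a$, these choices are exactly the models of $\K$ whose domain consists of $m$-tuples of constants. In each of them, $\ms{ans}(\vec a)$ is derived iff $\q(\vec a)$ holds.

A certain answer is therefore derived in every stable model. Any other tuple has a countermodel with at most $\nu^m$ elements, by Theorem~\ref{thm:small}. There are at least $\nu^m$ tuples of constants, so some stable model represents this countermodel.
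\end{proof}

Since $k\leq|\q|$, every OMQ has a rewriting computable in time $2^{O(|\q|^2\log|Q|)}$.

\subsection{Complexity of Query Answering}

\begin{proposition}
For every fixed $k\geq1$, answering OMQs of gate width at most $k$ is \textup{co}$\NExp$-complete in combined complexity.
\end{proposition}
\begin{proof}
For membership, guess and verify a countermodel of the size given by Theorem~\ref{thm:small}.

For hardness, we reduce from tiling the $2^n\times2^n$ torus with $n$ prescribed initial tiles. A standard TBox of polynomial size generates a binary tree with a leaf for each position $(i,j)$, and makes that leaf choose a tile $\tau$ respecting the initial condition. The leaf gets a successor in $\ms{Has}$ that carries the binary code of $(i,j,\tau)$. It gets a successor in $\ms{Bans}$ carrying $(i+1,j,\tau')$ for each tile $\tau'$ not allowed to the right of $\tau$, and one carrying $(i,j+1,\tau')$ for each $\tau'$ not allowed above $\tau$. A successor whose $l$-th bit is $b$ has a $\ms{bit}_l$-edge to the nominal $o_b$. Let $\ms{Bit}$ be closed, with extension $\{o_0,o_1\}$, and take the Boolean CQ
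\[ \ms{Has}(x)\wedge\ms{Bans}(y)\wedge\bigwedge_l\bigl(\ms{bit}_l(x,z_l)\wedge\ms{bit}_l(y,z_l)\wedge\ms{Bit}(z_l)\bigr). \]
A tiling gives a countermodel. Conversely, choosing one leaf per position in a countermodel gives a tiling. The only open variables are $x$ and $y$, so the gate width is $1$.
\end{proof}

\subsection{Obtaining Positive Programs}

\begin{theorem}
If $Q$ has gate width $k$ and $\Sigma=\emptyset$, one can compute in time $|Q|^{O(k^2)}$ a rewriting of $Q$ into positive disjunctive Datalog with inequality. If $\T$ has no nominals, inequality is not used.
\end{theorem}
\begin{proof}
In Lemma~\ref{lem:unravel}, create a new element whenever the chosen witness is not a nominal of $\T$. As $\Sigma=\emptyset$, the result is still a countermodel. Each anonymous element descends from one individual, its \emph{root}, and its balls contain no individuals other than that root and nominals. Now merge only elements that have the same $\tp_{R+1}$ and the same root. The quotient is a countermodel, since the proof of this used only that merged elements have equal types. The types below one root mention at most $s+1$ individuals. So each root has fewer than $2^m$ classes, for some $m=s^{O(k^2)}$.

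Represent $a\in\Ind$ by $\code a=(a,0,\dots,0)$ with $m$ zeros, and a class with root $a$ by $a$ followed by a non-zero vector of $m$ bits. Every existential axiom then has a witness that is a nominal or has the same first component. Let $\vec x=(x_0,\dots,x_m)$. We keep the rules for $\ms{ind}$ and (V), with this representation, and add
\[ \ms{Dom}(\code x)\gets\ms{ind}(x)\qquad\hat A(\code x)\gets A(x)\qquad\hat p(\code x,\code y)\gets p(x,y)\qquad\gets\hat\bot(\vec x). \]
For a nominal $B=\{o\}$ we add the fact $\hat B(\code o)$, the constraint $\gets\hat B(\vec x),x_0\neq o$, and the constraints $\gets\hat B(\vec x),x_i\neq0$ for $1\leq i\leq m$. The axioms (N1), (N3) and (N4) are themselves positive disjunctive rules on the hatted predicates; for (N1) we put $\ms{Dom}(\vec x)$ in the body. For $\alpha=A\ISA\exists r.A'$, with $o$ ranging over the nominals and $1\leq i\leq m$, we add
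\begin{gather*}
\ms{New}_\alpha(\vec x)\vee\textstyle\bigvee_o\ms{To}_{\alpha,o}(\vec x)\gets\hat A(\vec x)\qquad
\ms{Bit}_{\alpha,i}(\vec x,0)\vee\ms{Bit}_{\alpha,i}(\vec x,1)\gets\ms{New}_\alpha(\vec x)\\
\ms{Wit}_\alpha(\vec x,x_0,y_1,\dots,y_m)\gets\ms{Bit}_{\alpha,1}(\vec x,y_1),\dots,\ms{Bit}_{\alpha,m}(\vec x,y_m)\\
\ms{Wit}_\alpha(\vec x,\code o)\gets\ms{To}_{\alpha,o}(\vec x)
\end{gather*}
and rules deriving $\ms{Dom}(\vec y)$, $\hat r(\vec x,\vec y)$ and $\hat A'(\vec y)$ from $\ms{Wit}_\alpha(\vec x,\vec y)$.

Every model of the program and $\A$, restricted to $\ms{Dom}$, is a model of $\K$. It therefore contains $\ms{ans}(\vec a)$ for all certain answers $\vec a$. For any other tuple, the quotient above, with one chosen witness per element and axiom, gives a model of the program without $\ms{ans}(\vec a)$. This model includes a minimal one.
\end{proof}

\section{The Need for Bounded Gate Width}\label{sec:lower}

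We show that any one shape of large gate width lets a very small TBox simulate an alternating Turing machine.

\begin{proposition}\label{prop:sim}
Fix a shape $(G,O)$ of gate width $k\geq6$, and let $t=\lfloor k/3\rfloor-1$. Fix an alternating machine $\mathcal M$ with space bound $n^a$. From an input of length $n$ one can compute in polynomial time an ABox and an OMQ of shape $(G,O)$ and size $O(n^{3a/t})$, with an $\mathcal{ALCHO}$ TBox and a Boolean CQ, such that there is a countermodel iff $\mathcal M$ accepts.
\end{proposition}

\subsection{The Construction}

\paragraph{The query}
Some $(k-1)$-segment has no gate of size at most $k-1$, and $k-1\geq3t+2$. Let $P=p_0\cdots p_{2t+3}$ be its initial $(2t+2)$-segment. By~\eqref{eq:prefix}, $P$ has no gate of size at most $3t+2$. Let $P^\circ$ be the set of inner vertices of $P$, and let $M=N(P^\circ)\setminus\{p_0,p_{2t+3}\}$.

No set $S\subseteq M$ with $|S|\leq t$ separates the ends of $P$ in $G-P^\circ$, since $S\cup P^\circ$ would then be a gate. Apply Menger's theorem with capacity $1$ on $M$ and unbounded capacity elsewhere. It gives paths $P_1,\dots,P_{t+1}$ from $p_0$ to $p_{2t+3}$ in $G-P^\circ$, not necessarily distinct, such that each vertex of $M$ lies on $P_j$ for at most one $j$.

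The variables of $\q$ are the vertices of $G$. The edges of $P$ carry the atoms
\begin{gather*}
\ms{leaf}_0(p_1,p_0),\qquad\ms{down}(p_{i+1},p_i)\quad(1\leq i\leq t),\qquad\ms{next}(p_{t+1},p_{t+2}),\\
\ms{down}(p_i,p_{i+1})\quad(t+2\leq i\leq2t+1),\qquad\ms{probe}(p_{2t+2},p_{2t+3}).
\end{gather*}
As $P$ is induced, any other edge can be written $xy$ with $y\notin P$. It carries $\ms{any}(x,y)$, and also $\ms{eq}_j(x,y)$ whenever it belongs to $P_j$. For each $y\notin P$ we add $\ms{any}(y,y)$, and for each $y\notin O$ we add $\ms{Word}(y)$. With $\Sigma=\{\ms{Word},\ms{Rec}\}$, the shape is exactly $(G,O)$.

\paragraph{The machine}
We use a standard normal form. Existential and universal steps alternate, beginning with an existential one. Every configuration has a $0$-successor and a $1$-successor. Every computation path reaches an accepting or a rejecting state and stays there, and the initial state is not rejecting. For any $N\geq n^a$, configurations are strings of length $N$ over a fixed alphabet $\Gamma$. Symbol $i$ of the $\mu$-successor is obtained by applying a fixed function $f_\mu$ to the symbols $i-1,i,i+1$, modulo $N$.

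A \emph{strategy tree} is an infinite tree of non-rejecting configurations, starting at the initial one, in which nodes of even depth have one successor and nodes of odd depth have both. The machine accepts iff a strategy tree exists.

\paragraph{The ABox}
Let $b=\max(3,|\Gamma|,\lceil n^{a/t}\rceil)$ and $N=b^t$. A \emph{digit} is a number below $b$. We regard symbols as digits and \emph{addresses} $i<N$ as strings of $t$ digits. A \emph{word} is a string $w=w[1]\cdots w[t+1]$ of digits, so a pair of an address and a symbol is a word. Let $o_c$ be the word all of whose digits are $c$.

Put $\ell=3(|\Gamma|-1)$. A \emph{record} consists of a mode $\mu\in\{0,1,2\}$, an address $i$, and words $w_0,\dots,w_\ell$. It \emph{claims} $w_0$ and \emph{bans} $w_1,\dots,w_\ell$. For each address $i$ we have the following records.
\begin{itemize}
\item One record has mode $2$. All its words equal $(i,\gamma)$, where $\gamma$ is symbol $i$ of the initial configuration.
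\item For $\mu\in\{0,1\}$, there is one record of mode $\mu$ for each triple $(\gamma_{-1},\gamma_0,\gamma_1)\in\Gamma^3$ whose image $\gamma$ under $f_\mu$ does not show a rejecting state. It claims $(i,\gamma)$. It bans the words $(i+d,\gamma')$ with $d\in\{-1,0,1\}$ and $\gamma'\in\Gamma\setminus\{\gamma_d\}$.
\end{itemize}
The individuals are the words, the records, and one more individual $a_0$. The ABox contains:
\begin{itemize}
\item $\ms{Ex}(a_0)$ and $A_{0,2}(a_0)$;
\item $\ms{Word}(w)$, $W_{j,w[j]}(w)$ and $\ms{any}(w,w')$ for all words $w,w'$ and positions $j$, and $\ms{eq}_j(w,w')$ whenever $w[j]=w'[j]$;
\item $\ms{Rec}(\rho)$, $A_{0,\mu}(\rho)$, all $A_{j,i[j]}(\rho)$ and all $E_{u,j,w_u[j]}(\rho)$, for each record $\rho=(\mu,i,w_0,\dots,w_\ell)$.
\end{itemize}
Its size is polynomial in $n$.

\paragraph{The TBox}
For all digits $c\neq c'$ and $0\leq u\leq\ell$:
\begin{align*}
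\ms{Ex}&\ISA L_0\sqcap\exists\ms{next}.(\ms{Un}\sqcap(A_{0,0}\sqcup A_{0,1}))\\
\ms{Un}&\ISA L_0\sqcap\exists\ms{next}.(\ms{Ex}\sqcap A_{0,0})\sqcap\exists\ms{next}.(\ms{Ex}\sqcap A_{0,1})\\
L_{j-1}&\ISA\exists\ms{down}.(L_j\sqcap A_{j,c})&&(1\leq j\leq t)\\
A_{j,c}&\ISA\forall\ms{down}.A_{j,c}\sqcap\forall\ms{rec}.A_{j,c}\sqcap\neg A_{j,c'}&&(0\leq j\leq t)\\
L_t&\ISA\exists\ms{rec}.\ms{Rec}\sqcap\exists\ms{leaf}_u.\exists\ms{val}.\ms{Word}\\
\exists\ms{rec}.E_{u,j,c}&\ISA\forall\ms{leaf}_u.W_{j,c}&&(1\leq j\leq t+1)\\
W_{j,c}&\ISA\forall\ms{val}.W_{j,c}\sqcap\exists\ms{eq}_j.\{o_c\}\sqcap\neg W_{j,c'}&&(1\leq j\leq t+1)\\
\top&\ISA\exists\ms{any}.\{o_c\}
\end{align*}
The role inclusions are $\ms{val}\ISA\ms{any}$, $\ms{val}\ISA\ms{eq}_j$ for all $j$, and $\ms{leaf}_u\ISA\ms{probe}$ for $u\geq1$. There are $O(b^2)$ axioms, so the OMQ has size $O(b^3)=O(n^{3a/t})$.

\subsection{Correctness of the Construction}

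\begin{proof}[Proof of Proposition~\ref{prop:sim}]
Suppose there is a strategy tree. Take its nodes as elements, with root $a_0$ and with $\ms{next}$ as the child relation. Label each node with $L_0$, with $\ms{Ex}$ or $\ms{Un}$, and with its mode $A_{0,\mu}$: the root has mode $2$, and a $\mu$-successor has mode $\mu$. Below each node attach a complete $b$-ary $\ms{down}$-tree of depth $t$, labelled with levels, the mode, and address prefixes.

Call the elements on level $t$ \emph{cells}. Link each cell by $\ms{rec}$ to the record with its mode and address that, in modes $0$ and $1$, belongs to the actual triple of the parent configuration. For each $u$, give the cell a fresh $\ms{leaf}_u$-successor. This element carries the digits $W_{j,c}$ of the record's word $w_u$ and has a $\ms{val}$-edge to $w_u$. Let $\ms{probe}$ be the union of the $\ms{leaf}_u$ with $u\geq1$, let $\ms{any}$ be the total relation, and let $\ms{eq}_j$ relate the elements that share a concept $W_{j,c}$. Together with the ABox, this is a model.

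In a match, the atoms of $P$ would make $p_0$ carry a word claimed at some node, and $p_{2t+3}$ a word banned at a child of that node. The atoms of $P_j$ would force the two words to agree in digit $j$, for every $j$. By the choice of the records, no word is both claimed at a node and banned at a child. So the model is a countermodel.

Conversely, let $\I$ be a countermodel. Consider an element $e$ satisfying $L_0$ and $A_{0,\mu}$ with $\mu\leq2$. For each address $i$, fix a $\ms{down}$-path of length $t$ from $e$ to an element of $L_t$ carrying the digits of $i$, and fix a $\ms{rec}$-successor of that cell in $\ms{Rec}$. Since $\ms{Rec}$ is closed, this successor is a record. By the disjointness axioms, it has mode $\mu$ and address $i$. The claims of these records spell a string $\mathrm{conf}(e)$ without rejecting state. In particular, $\mathrm{conf}(a_0)$ is the initial configuration.

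Let $e,e'$ be two such elements, where $(e,e')\in\ms{next}^\I$ and $e'$ has mode $\mu\in\{0,1\}$. We claim that $\mathrm{conf}(e')$ is the $\mu$-successor of $\mathrm{conf}(e)$. If not, some record of $e'$ uses a wrong triple, so it bans a word $w$ that a record of $e$ claims. Each of the two cells has a corresponding leaf that carries the digits of $w$ and has a $\ms{val}$-successor in $\ms{Word}$. Since $\ms{Word}$ is closed, that successor is $w$.

Map $P$ to the walk from the first leaf through $e$ and $e'$ to the second leaf. Map a vertex of $M$ to $o_{w[j]}$ if it lies on $P_j$, and to $o_0$ if it lies on no $P_j$. Map all remaining vertices to $w$. The atoms of $P$ hold, and the others fall into three groups.
\begin{itemize}
\item Atoms with no variable on $P$ hold by the ABox. Their variables are mapped to words, and every inner vertex of $P_j$ is mapped to a word with digit $w[j]$ at position $j$.
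\item An edge from $P^\circ$ to a vertex off $P$ ends in $M$ and carries only an $\ms{any}$-atom. It holds by $\top\ISA\exists\ms{any}.\{o_c\}$.
\item An edge from an end of $P$ to a vertex off $P$ leads from one of the two leaves either to $w$ or, if that vertex is in $M$, to some $o_c$. In the first case its atoms hold by the inclusions for $\ms{val}$. In the second they hold by $\top\ISA\exists\ms{any}.\{o_c\}$ and $W_{j,c}\ISA\exists\ms{eq}_j.\{o_c\}$.
\end{itemize}
This is a match, a contradiction. The claim follows, and the first two axioms now produce a strategy tree starting at $a_0$.
\end{proof}

\subsection{The Dichotomy}

\begin{theorem}\label{thm:lower}
Assume $\Exp\not\subseteq\NSub$. There is $\varepsilon>0$ such that, for every shape of gate width $k\geq6$, no algorithm rewrites all OMQs $Q$ of that shape into Datalog with stable negation in time $O(|Q|^{\varepsilon k})$. This holds already for $\mathcal{ALCHO}$ TBoxes, two closed concept names, and Boolean CQs.
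\end{theorem}
\begin{proof}
Choose a language $\mathcal L\in\Exp$ and $\delta>0$ with $\mathcal L\notin\NTime(2^{n^\delta})$. Since $\Exp$ equals alternating polynomial space~\cite{CKS81}, some alternating machine accepts $\mathcal L$ in space $n^a$.

Suppose that the OMQs of the given shape can be rewritten in time $O(|Q|^\eta)$, where $\eta>0$. Given an input of length $n$, compute $Q$ and $\A$ by Proposition~\ref{prop:sim}, and then a rewriting $\Pi$ of size $O(n^{3a\eta/t})$. The input is in $\mathcal L$ iff $\Pi\cup\A$ has a stable model without $\ms{ans}$. Such a model can be guessed and verified in time polynomial in the size of the grounding, which is
\[ (|\A|+|\Pi|)^{O(|\Pi|)}=2^{O(n^{3a\eta/t}\log n)}. \]
Hence $3a\eta/t\geq\delta$. As $t\geq k/8$, we get $\eta\geq\delta k/(24a)$. Any positive $\varepsilon<\delta/(24a)$ is as required.
\end{proof}

\begin{theorem}\label{thm:dich}
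Let $\mathcal C$ be any class of shapes, and consider the $\ALCHOI$ OMQs with closed predicates whose shape is in $\mathcal C$. Of the following statements, (1) and (2) are equivalent and imply (3). If $\Exp\not\subseteq\NSub$, all three are equivalent.
\begin{enumerate}
\item[(1)] $\mathcal C$ has bounded gate width.
\item[(2)] There is a polynomial $f$ such that, for each of these OMQs $Q$ and each ABox, every tuple that is not a certain answer has a countermodel with at most $\nu^{f(|Q|)}$ elements.
\item[(3)] These OMQs can be rewritten in polynomial time into Datalog with stable negation.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorems~\ref{thm:small} and~\ref{thm:main}, (1) implies (2) and (3). By Theorem~\ref{thm:lower}, (3) implies (1) under the assumption.

Suppose that (2) holds with $f$ of degree $\eta$, and that (1) fails. Take a deterministic machine with space bound $n^a$ that passes through at least $2^n$ distinct configurations and then accepts. Choose a shape in $\mathcal C$ for which $t\geq1$ and $t>3a\eta$, and apply Proposition~\ref{prop:sim}. A countermodel exists. By the proof of that proposition, in every countermodel each of the $2^n$ configurations is $\mathrm{conf}(e)$ for some element $e$. So every countermodel has at least $2^n$ elements. But $\nu^{f(|Q|)}=2^{O(n^{3a\eta/t}\log n)}$, which is smaller for large $n$.
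\end{proof}

\section{Conclusions and Future Work}\label{sec:conc}

For $\ALCHOI$ with closed predicates, polynomial time rewritability into Datalog with stable negation extends from c-acyclic CQs to all UCQs of bounded gate width. Unless $\Exp\subseteq\NSub$, no weaker condition on the shape of the query suffices.

Three questions remain open here. First, the best exponent for gate width $k$ lies between the conditional lower bound $\Omega(k)$ and the upper bound $O(k^2)$. The quadratic term comes only from counting the entries (L3). Second, our lower bound uses closed predicates, and more shapes may admit polynomial rewritings when $\Sigma=\emptyset$. Third, the quotient of Section~\ref{sec:small} does not preserve number restrictions, so combining cyclic queries with the $\mathcal{ALCHOIQ}$ translation of~\cite{LOS24} would need a different argument.

\end{document}
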